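# THE POWER PENALTY METHOD FOR MONOTONE Z-TRANSFORMATIONS OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the power penalty method, with power $1/k$ and penalty parameter $\mu$, for linear complementarity problems over symmetric cones. We assume that the transformation is a monotone Z-transformation and that the solution set is nonempty and bounded. Strong monotonicity is not required. On every symmetric cone, the penalized solutions lie within $O(\mu^{-k/2})$ of the solution set, and no larger exponent holds for all symmetric cones. The error is $O(\mu^{-k})$ on every product of second-order cones and half-lines, and on every symmetric cone when the transformation is self-adjoint. The constants depend on the problem data and on $k$.

**Key words:** *symmetric cone, linear complementarity problem, power penalty method, Z-transformation, convergence rate*

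**Mathematics Subject Classification:** *17C20, 65K10, 90C33*

## 1 Introduction

This paper concerns the linear complementarity problem over a symmetric cone (SCLCP, see Section 2). Its main instances are the problems over the nonnegative orthant, products of second-order cones and the semidefinite cone. The power penalty method replaces the SCLCP by one nonlinear equation, which depends on a power $1/k$ and a parameter $\mu\to\infty$.

Wang and Yang [13] obtained convergence rates for this method on the orthant. Zhai, Li, Meng, Kong and Tao [15, Theorem 3.9] proved the error bound $O(\mu^{-k})$ for strongly monotone Z-transformations on simple Euclidean Jordan algebras. Related results cover $\xi$-monotone mappings [7, 14], positive definite matrices over second-order cones [5, 6], and mappings with a uniform Cartesian P-type property over second-order cones [9]. These do not need the Z-property, but for a linear transformation on a simple algebra their hypotheses amount to strong monotonicity. For degenerate problems, the general error bounds of Sturm [12] and Lourenço [8] have exponents that can decay exponentially with the rank.

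We ask whether the Z-property can prevent this decay, and show that it does. For a monotone Z-transformation $\mathcal M$ and a nonempty bounded solution set, we prove the following.

- On every symmetric cone, the error is $O(\mu^{-k})$ in the seminorm $\langle z,\mathcal Mz\rangle^{1/2}$, and the distance to the solution set is $O(\mu^{-k/2})$ (Theorem 3.6). The first estimate contains [15, Theorem 3.9].
- The distance is $O(\mu^{-k})$ if the cone is a product of second-order cones and half-lines, if $\mathcal M$ is self-adjoint, or if some solution is strictly complementary (Theorem 3.7).
- No exponent larger than $k/2$ holds for all symmetric cones, even for invertible $\mathcal M$ (Theorem 3.9).

Example 3.11 shows that without the Z-property no positive exponent holds for all ranks.

## 2 Preliminaries

We refer to [2] for the basic theory of Euclidean Jordan algebras.

### 2.1 Euclidean Jordan algebras

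Let $V$ be a Euclidean Jordan algebra, not necessarily simple, with unit $e$, cone of squares $K$ and trace inner product. The elements $z^\pm$, $|z|=z^++z^-$ and, for $z\in K$, $z^k$ are defined through the spectral decomposition. The *support* $\operatorname{supp}z$ of $z\in K$ is the sum of the spectral idempotents belonging to its positive eigenvalues. Thus $Cz-\operatorname{supp}z\in K$ for large $C$.

An idempotent $c$ gives the orthogonal Peirce decomposition
$$V=V(c,1)\oplus V(c,\tfrac12)\oplus V(c,0),\qquad V(c,\lambda)=\{z:c\circ z=\lambda z\}.$$
The spaces $V(c,1)$ and $V(c,0)=V(e-c,1)$ are subalgebras with zero product. They are closed under taking positive parts and supports. For $x,y\in K$,
$$\langle x,y\rangle=0\iff x\circ y=0\iff y\in V(\operatorname{supp}x,0),$$
and in this case $x$ and $y$ have a common Jordan frame.

For $z\in K$ we have $\|z\|z-z^2\in K$. Hence
$$\operatorname{dist}(z,V(c,0))^2\le 2\langle z,c\circ z\rangle\le2\|z\|\langle z,c\rangle. \tag{2.1}$$
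If $y=\sum\lambda_ic_i$ and $z=\sum\sigma_jf_j$ are spectral decompositions of elements of $K$, then
$$\langle y^k-z^k,y-z\rangle=\sum_{i,j}(\lambda_i^k-\sigma_j^k)(\lambda_i-\sigma_j)\langle c_i,f_j\rangle\ge0. \tag{2.2}$$

Suppose that a subspace $E$ is closed under $z\mapsto z^+$. Summing $|z|$ over a basis of $E$ gives an element $w\in E\cap K$ with $E\subset V(\operatorname{supp}w,1)$. We call such a $w$ *dominant* in $E$.

We also use the following finite-dimensional estimates for subspaces $E,E'$ and a linear map $\mathcal A$:
$$\operatorname{dist}(z,E\cap E')\le C\big(\operatorname{dist}(z,E)+\operatorname{dist}(z,E')\big),\qquad \operatorname{dist}(z,\ker\mathcal A)\le C\|\mathcal Az\|. \tag{2.3}$$

Second-order cones correspond to simple algebras of rank two. Given a Jordan frame, such an algebra can be identified with the triples $(a,p,\xi)\in\mathbb R\times\mathbb R^n\times\mathbb R$, the frame being $(1,0,0)$, $(0,0,1)$. In these coordinates:

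- the inner product is $aa'+2p\cdot p'+\xi\xi'$, and $(1,0,0)\circ(a,p,\xi)=(a,p/2,0)$;
- the cone is given by $a,\xi\ge0$ and $\|p\|^2\le a\xi$;
- a cone element orthogonal to a nonzero cone element $(a,p,\xi)$ equals $s(\xi,-p,a)$ for some $s\ge0$.

Two elements with a common Jordan frame satisfy
$$(a-\xi)p'=(a'-\xi')p. \tag{2.4}$$

### 2.2 Nonlinear Penalized Equation

Given a linear transformation $\mathcal M$ on $V$ and $q\in V$, the SCLCP asks for $x$ with
$$x\in K,\qquad \mathcal Mx+q\in K,\qquad\langle x,\mathcal Mx+q\rangle=0. \tag{2.5}$$
Its solution set is denoted by $\mathrm{SOL}$. For $k>0$ and $\mu\ge1$, the penalized equation of [15] is
$$\mathcal Mx+q=\mu(x^-)^{1/k}. \tag{2.6}$$
For a solution $x_\mu$, put $\varepsilon=\mu^{-k}$, $u=x_\mu^+$ and $y=\mu(x_\mu^-)^{1/k}$. Then
$$x_\mu=u-\varepsilon y^k,\qquad u,y\in K,\qquad u\circ y=0. \tag{2.7}$$

The transformation $\mathcal M$ is *monotone* if $\langle z,\mathcal Mz\rangle\ge0$ for all $z$. It is a *Z-transformation* [3] if $\langle\mathcal Mz,z'\rangle\le0$ for all orthogonal $z,z'\in K$. Both properties pass to the adjoint $\mathcal M^T$. For monotone $\mathcal M$ we write
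$$N=\{h:\langle h,\mathcal Mh\rangle=0\}=\ker(\mathcal M+\mathcal M^T).$$

## 3 Main Results

Except in Example 3.11, **$\mathcal M$ is a monotone Z-transformation and $\mathrm{SOL}$ is nonempty and bounded.** We fix $k>0$ and $x^*\in\mathrm{SOL}$, and put $y^*=\mathcal Mx^*+q$. Constants, including those in $O(\cdot)$, may depend on $V,\mathcal M,q,k,x^*$. They do not depend on $\mu$ or on the choice of $x_\mu$.

**Example 3.1.** The transformation $X\mapsto AX+XA^T$ on the symmetric matrices $\mathcal S^n$ is a monotone Z-transformation whenever $A+A^T\succeq0$. It is invertible if $A$ is positive stable, but strongly monotone only if $A+A^T\succ0$. The matrix $A=\begin{pmatrix}0&-1\\1&1\end{pmatrix}$ gives an invertible example that is not strongly monotone.

The first lemma does not involve $q$. Its treatment of $h^\pm$ is the classical Perron–Frobenius argument for ground states (cf. [4]). The positivity of resolvents is well known [3, 11].

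**Lemma 3.2.** *Every monotone Z-transformation $\mathcal M$ has the following properties.*

(i) *If $h\in N$, then $h^\pm\in N$ and $\langle\mathcal Mh,|h|\rangle=0$. Moreover, $\langle\mathcal Mh,z\rangle=0$ for every $z\in K$ orthogonal to $|h|$.*

(ii) *The resolvent $\mathcal T=(I+\mathcal M)^{-1}$ maps $K$ into $K$. The space $\ker\mathcal M=\ker\mathcal M^T$ is closed under taking positive parts.*

(iii) *If $w\in K\cap\ker\mathcal M$ and $f=\operatorname{supp}w$, then $\langle f\circ z,\mathcal Mz\rangle\ge0$ for all $z\in V$.*

*Proof.* (i) In the identity
$$0=\langle\mathcal Mh^+,h^+\rangle+\langle\mathcal Mh^-,h^-\rangle-\langle\mathcal Mh^+,h^-\rangle-\langle\mathcal Mh^-,h^+\rangle,$$
each term, taken with its sign, is nonnegative. So all four vanish, which gives the first two claims. Next, $\langle\mathcal Mh^\pm,z\rangle+\langle\mathcal Mz,h^\pm\rangle=0$ because $h^\pm\in N$. Both summands are nonpositive, so both are zero.

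(ii) If $x+\mathcal Mx\in K$, then $0\le\langle x+\mathcal Mx,x^-\rangle\le-\|x^-\|^2$. Thus $\mathcal TK\subset K$. The two kernels lie in $N$, where $\mathcal M^T=-\mathcal M$, so they coincide.

If $\mathcal Mh=0$, then $h=\mathcal Th^+-\mathcal Th^-$, and so $\|h^+\|^2\le\langle\mathcal Th^+,h^+\rangle$. Monotonicity gives $\|\mathcal T\|\le1$. Hence $\mathcal Th^+=h^+$, that is, $\mathcal Mh^+=0$.

(iii) We have $\mathcal Tw=\mathcal T^Tw=w$. For $z\in K\cap V(f,1)$, choose $s$ with $sw-z\in K$. Then $0\le\langle\mathcal Tz,e-f\rangle\le s\langle w,e-f\rangle=0$. For $z\in K\cap V(f,0)$ we have $\langle\mathcal Tz,w\rangle=\langle z,w\rangle=0$.

Therefore $\mathcal T$ preserves $V(f,1)$ and $V(f,0)$. So does $\mathcal T^T$, and hence $\mathcal T$ preserves $V(f,\frac12)$. Thus $\mathcal M=\mathcal T^{-1}-I$ preserves all three spaces. In terms of the Peirce components of $z$,
$$\langle f\circ z,\mathcal Mz\rangle=\langle z_1,\mathcal Mz_1\rangle+\tfrac12\langle z_{1/2},\mathcal Mz_{1/2}\rangle\ge0.\qquad\square$$

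**Theorem 3.3.** *Let $\mathcal M$ be monotone and let $\mathrm{SOL}$ be nonempty and bounded. Then (2.6) is solvable for every $\mu\ge1$, and its solutions are bounded uniformly in $\mu$.*

*Proof.* Consider the equation $\mathcal Mx+\nu x+q=\mu(x^-)^{1/k}$ with $\nu\in[0,1]$. For $\nu>0$ it is solvable by Brouwer's theorem, since
$$\langle x,\mathcal Mx+\nu x+q-\mu(x^-)^{1/k}\rangle\ge\nu\|x\|^2-\|q\|\|x\|.$$
Any solution $x$ satisfies (2.7). Put $\Delta=x-x^*$. Computing $\langle\Delta,y-y^*\rangle$ in two ways gives
$$\langle\Delta,\mathcal M\Delta\rangle+\nu\langle\Delta,x\rangle+\langle u,y^*\rangle+\langle x^*,y\rangle=\varepsilon\langle y^k,y^*-y\rangle. \tag{3.1}$$

Suppose that $\|x\|\to\infty$ along a sequence of solutions with $\mu\ge1$ and $\nu\in[0,1]$. Eventually $\langle\Delta,x\rangle\ge\|x\|^2/2$, so the left side of (3.1) is nonnegative. The largest eigenvalue $\lambda$ of $y$ then satisfies
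$$\lambda^{k+1}\le\langle y^k,y\rangle\le\langle y^k,y^*\rangle\le\lambda^k\langle e,y^*\rangle.$$
Thus $y$ and $x^-$ are bounded. By (3.1), so are $\nu\|x\|^2$ and $\langle u,y^*\rangle$, and hence so is $\mathcal Mx$. A cluster point $g$ of $x/\|x\|$ therefore satisfies $g\in K$, $\mathcal Mg=0$ and $\langle g,y^*\rangle=0$. Then $x^*+\mathbb R_+g\subset\mathrm{SOL}$, a contradiction.

So the solutions are uniformly bounded. Letting $\nu\downarrow0$ along a subsequence gives a solution of (2.6). $\square$

From now on, $\Delta=x_\mu-x^*$ and $c=\operatorname{supp}y^*$. Let $P_\lambda$ be the orthogonal projection onto $V_\lambda=V(c,\lambda)$, and put $N_0=N\cap V_0$. Note that $x^*\in V_0$ and $\mathcal M\Delta=y-y^*$. By Theorem 3.3, it suffices to prove upper bounds for small $\varepsilon$.

**Lemma 3.4.** *Let $h$ be the orthogonal projection of $\Delta$ onto $N_0$. Then*
$$\langle\Delta,\mathcal M\Delta\rangle+\langle u,y^*\rangle+\langle x^*,y\rangle=O(\varepsilon^2),\qquad \Delta=h+O(\varepsilon), \tag{3.2}$$
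$$y-y^*=P_{1/2}y+O(\varepsilon). \tag{3.3}$$

*Proof.* Let $\Theta$ denote the sum in (3.2), whose three terms are nonnegative. By (2.2) and (3.1) with $\nu=0$,
$$\Theta\le-\varepsilon\langle(y^*)^k,\mathcal M\Delta\rangle. \tag{3.4}$$
We have $\operatorname{dist}(\Delta,N)\le C\sqrt\Theta$. Since $\langle u,c\rangle\le C\langle u,y^*\rangle$, (2.1) and (2.7) give $\operatorname{dist}(\Delta,V_0)\le C(\sqrt\Theta+\varepsilon)$. By (2.3),
$$\|\Delta-h\|\le C(\sqrt\Theta+\varepsilon).$$
Every element of $K\cap V_1$ is orthogonal to $|h|$, so Lemma 3.2(i) gives $P_1\mathcal Mh=0$. We may therefore replace $\Delta$ by $\Delta-h$ on the right side of (3.4). This yields $\Theta\le C\varepsilon(\sqrt\Theta+\varepsilon)$, which proves (3.2). It also follows that $P_1(y-y^*)=P_1\mathcal M(\Delta-h)=O(\varepsilon)$.

It remains to bound $P_0y$. We claim that the subspace $E=P_0\mathcal MN_0$ meets $K$ only at $0$. Let $g\in N_0$ and put $z=e-c-\operatorname{supp}|g|\in K$. Then $|g|+z\in V_0$ has support $e-c$, and Lemma 3.2(i) gives
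$$\langle P_0\mathcal Mg,|g|+z\rangle=\langle\mathcal Mg,|g|+z\rangle=0.$$
If $P_0\mathcal Mg\in K$, it follows that $P_0\mathcal Mg\in V_1\cap V_0=\{0\}$, as claimed.

By compactness of the unit sphere, $\|z'\|\le C\operatorname{dist}(z',E)$ for all $z'\in K$. Since $P_0y\in K$ and $P_0y=P_0\mathcal Mh+O(\varepsilon)$, we obtain $P_0y=O(\varepsilon)$. $\square$

The next proof uses the convex combination device of Robinson [10].

**Lemma 3.5.** *We have $\operatorname{dist}(x_\mu,\mathrm{SOL})\le C(\varepsilon+\|P_{1/2}y\|)$.*

*Proof.* Put $\tau=\varepsilon+\|P_{1/2}y\|$ and $E=\ker\mathcal M\cap V_0$. Then $K\cap(x^*+E)\subset\mathrm{SOL}$. By Lemma 3.2(ii), $E$ has a dominant element $w$. With $\bar x=x^*+w$ and $\bar f=\operatorname{supp}\bar x$, we have $x^*+E\subset V(\bar f,1)$.

By Lemma 3.4 and (2.3), some $x'\in x^*+E$ satisfies $x'=x_\mu+O(\tau)=u+O(\tau)$. Hence $\|(x')^-\|=O(\tau)$. Since $x'+\|(x')^-\|\bar f\in K$, there is $s\ge0$ with $s=O(\tau)$ and $x'+s\bar x\in K$. The point $(x'+s\bar x)/(1+s)$ lies in $K\cap(x^*+E)$ and is within $O(\tau)$ of $x_\mu$. $\square$

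**Theorem 3.6.** *Let $\mathcal M$ be a monotone Z-transformation on a Euclidean Jordan algebra, and let $\mathrm{SOL}$ be nonempty and bounded. Let $x^*\in\mathrm{SOL}$ and $k>0$. Then there is $C>0$ such that, for every $\mu\ge1$ and every solution $x_\mu$ of (2.6),*
$$\langle x_\mu-x^*,\mathcal M(x_\mu-x^*)\rangle^{1/2}\le\frac C{\mu^k}, \tag{3.5}$$
$$\operatorname{dist}(x_\mu,\mathrm{SOL})+\|\mathcal M(x_\mu-x^*)\|\le\frac C{\mu^{k/2}}. \tag{3.6}$$

*Proof.* Estimate (3.5) is part of (3.2). Applying (2.1) to $y$ and $e-c$ gives
$$\|P_{1/2}y\|^2\le2\|y\|\langle y,e-c\rangle. \tag{3.7}$$
The right side is $O(\varepsilon)$ by (3.3). Now (3.6) follows from (3.3) and Lemma 3.5. $\square$

The exponent in (3.6) can be doubled in the following cases.

**Theorem 3.7.** *In the setting of Theorem 3.6, suppose that one of the following holds:*

(a) *$K\cap N\subset\ker\mathcal M$, as is the case when $\mathcal M$ is self-adjoint or strongly monotone;*

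(b) *some solution $x^*$ satisfies $x^*+y^*\in\operatorname{int}K$;*

(c) *every simple factor of $V$ has rank at most two, that is, $K$ is a product of second-order cones and half-lines.*

*Then there is $C>0$ such that, for every $\mu\ge1$ and every solution $x_\mu$ of (2.6),*
$$\operatorname{dist}(x_\mu,\mathrm{SOL})\le\frac C{\mu^k}. \tag{3.8}$$

*Proof.* By Lemma 3.5, it suffices to show that $P_{1/2}y=O(\varepsilon)$.

(a) Lemma 3.2(i) gives $N=\ker\mathcal M$. Thus $y-y^*=\mathcal M(\Delta-h)=O(\varepsilon)$.

(b) For this solution, $\operatorname{supp}x^*=e-c$. Hence $\langle y,e-c\rangle\le C\langle x^*,y\rangle=O(\varepsilon^2)$, and (3.7) applies.

(c) Subscripts $i,j$ denote components in the simple factors.

*Step 1: reduction.* Let $\mathcal I$ index the factors of rank two in which $c_i$ is primitive. Choose coordinates there with $c_i=(0,0,1)$. The middle coordinates of these factors make up $V_{1/2}$. For $i\in\mathcal I$, write $\Delta_i=(a_i,p_i,\xi_i)$ and $y_i=(\alpha_i,v_i,\eta_i)$.

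Each $g\in N_0$ has $g_i=(\ell_i(g),0,0)$, where $\ell_i$ is a linear functional. If $\ell_i(g)=0$, then $(\mathcal Mg)_i=0$ by Lemma 3.2(i). Hence there is a vector $b_i$ such that the middle coordinate of $(\mathcal Mg)_i$ is $\ell_i(g)b_i$ for all $g\in N_0$. By (3.2),
$$v_i=a_ib_i+O(\varepsilon),\qquad \xi_i=O(\varepsilon). \tag{3.9}$$
If $x_i^*\ne0$, then $\alpha_i=O(\varepsilon^2)$ by (3.2), so $v_i=O(\varepsilon)$. It remains to prove that $a_i=O(\varepsilon)$ for $i$ in
$$\mathcal I'=\{i\in\mathcal I:x_i^*=0,\ b_i\ne0\}.$$

*Step 2: subtracting a skew part.* Define $\mathcal D$ on each factor $i\in\mathcal I'$ by
$$\mathcal D(a,p,\xi)=\big(-2b_i\cdot p,\ (a-\xi)b_i,\ 2b_i\cdot p\big),$$
and let it vanish on the other factors. On the factor $i\in\mathcal I'$,
$$\langle\mathcal D(a,p,\xi),(a',p',\xi')\rangle=2b_i\cdot\big((a-\xi)p'-(a'-\xi')p\big).$$
So $\mathcal D$ is skew, and by (2.4) this form vanishes on orthogonal pairs in $K$. Therefore $\mathcal M'=\mathcal M-\mathcal D$ is a monotone Z-transformation.

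Step 1 and (3.3) give $y-y^*=\mathcal Dh+O(\varepsilon)$, and hence $\mathcal M'h=O(\varepsilon)$. By Lemma 3.2(ii), $\ker\mathcal M'\cap V_0$ has a dominant element $w$. Put $f=\operatorname{supp}w\in V_0$. By (2.3),
$$\operatorname{dist}(\Delta,V(f,1))=O(\varepsilon). \tag{3.10}$$
In particular, $a_i=O(\varepsilon)$ if $f_i=0$. The remaining indices form the set $\mathcal I''=\{i\in\mathcal I':f_i=(1,0,0)\}$, which we may assume nonempty.

Since $\langle w,y^*\rangle=0$ and $(\mathcal M')^Tw=0$,
$$\langle f,y\rangle\le C\langle w,y\rangle=C\langle w,\mathcal D\Delta\rangle\le C'\sum_{i\in\mathcal I''}\|p_i\|. \tag{3.11}$$
Since $f\circ y^*=0$, Lemma 3.2(iii) for $\mathcal M'$ gives
$$\langle f\circ\Delta,y\rangle=\langle f\circ\Delta,\mathcal M\Delta\rangle\ge\langle f\circ\Delta,\mathcal D\Delta\rangle=-\sum_{i\in\mathcal I''}(a_i+\xi_i)\,b_i\cdot p_i. \tag{3.12}$$

*Step 3: an upper bound.* We claim that
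$$\langle f\circ\Delta,y\rangle\le C\varepsilon\langle f,y\rangle. \tag{3.13}$$
By (2.7), the left side equals $-\varepsilon\langle f,y^{k+1}\rangle-\langle f\circ x^*,y\rangle$. So it suffices to prove, in each factor, that
$$\langle f_j\circ x_j^*,y_j\rangle\ge-C\varepsilon\langle f_j,y_j\rangle.$$
This is clear if $f_j$ is zero or the unit. Otherwise, take coordinates with $f_j=(1,0,0)$, and write $x_j^*=(a^*,p^*,\xi^*)$. If $\xi^*=0$, then $f_j\circ x_j^*=x_j^*$, and the inequality is again clear.

Let $\xi^*>0$. By (3.10), $u_j=(a,p,\xi)$ with $p=p^*+O(\varepsilon)$ and $\xi=\xi^*+O(\varepsilon)$. For small $\varepsilon$ we have $u_j\neq0$, so $y_j=s(\xi,-p,a)$ with $s\ge0$. Using $a^*\xi^*\ge\|p^*\|^2$, we find
$$\langle f_j\circ x_j^*,y_j\rangle=s(a^*\xi-p^*\cdot p)\ge-Cs\varepsilon,\qquad\langle f_j,y_j\rangle=s\xi\ge s\xi^*/2.$$
This proves (3.13).

*Step 4: conclusion.* Put $A=\varepsilon+\max_{i\in\mathcal I''}|a_i|$. For $i\in\mathcal I''$, the element $\Delta_i=(x_\mu)_i$ has a common Jordan frame with $y_i$. Also, $\eta_i-\alpha_i$ has a positive limit as $\varepsilon\to0$. By (2.4) and (3.9),
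$$p_i=-\frac{(a_i-\xi_i)v_i}{\eta_i-\alpha_i}=-\frac{a_i^2\,b_i}{\eta_i-\alpha_i}+O(\varepsilon A)=O(A^2).$$
Substituting into (3.11)–(3.13) yields
$$\sum_{i\in\mathcal I''}\frac{\|b_i\|^2}{\eta_i-\alpha_i}\,a_i^3\le C\varepsilon A^2.$$
By (2.7), $a_i\ge-C\varepsilon$. Hence $A^3\le C\varepsilon A^2$, and $A=O(\varepsilon)$. $\square$

**Remark 3.8.** (i) If $y^*\ne0$, the order in (3.8) is exact, because $\operatorname{dist}(x_\mu,K)=\varepsilon\|y^k\|$ and $y\to y^*$.

(ii) If the monotone Z-transformation $\mathcal M$ is invertible, the assumption on $\mathrm{SOL}$ holds for every $q$. Indeed, $\mathcal M^{-1}=\lim_{\nu\downarrow0}(\nu I+\mathcal M)^{-1}$ preserves $K$ by Lemma 3.2(ii). So $x=s\mathcal M^{-1}e\in K$ satisfies $\mathcal Mx+q\in\operatorname{int}K$ for large $s$. A monotone complementarity problem with such a point has a nonempty compact solution set [1, Theorem 2.4.4]. The solution is unique, because (3.6) gives $x_\mu\to x^*$ for every $x^*\in\mathrm{SOL}$.

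We now show that the exponent in (3.6) is the best one valid for all symmetric cones. The construction couples a chain of $2\times2$ blocks, modelled on Sturm's example [12], to one large block. The large block enforces the linear relations of the chain while preserving the Z-property.

**Theorem 3.9.** *For an integer $d\ge1$, put*
$$\theta_d=\frac{2^{d-1}+1}{2^d+1}=\frac12+\frac1{2^{d+1}+2}.$$
*There are a Euclidean Jordan algebra of rank $12d+1$, an invertible monotone Z-transformation $\mathcal M$ on it, and a vector $q$ with the following property. Problem (2.5) has a unique solution $x^*$, and for every $k>0$ there is $\kappa>0$ such that*
$$\|x_\mu-x^*\|\ge\kappa\,\mu^{-k\theta_d}$$
*for all large $\mu$ and all solutions $x_\mu$ of (2.6).*

*Proof.* *Step 1: the transformation.* Let $W=(\mathbb R^{2\times2})^{2d}$, with the Frobenius inner product. For $z\in(\mathcal S^2)^{2d}$, let $\pi(z)$ be blockwise left multiplication by $z$ on $W$. This operator is symmetric, and it is positive semidefinite when $z$ is. Also $\|\pi(z)\|^2=2\|z\|^2$, so $\pi^T\pi=2I$.

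Put $\delta=1/(36d)$, and choose $B\in\mathbb R^{2\times2}$ with
$$BB^T=\frac1{16d}\Lambda,\qquad\Lambda=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}.$$
Let $b=(B,\dots,B)\in W$. Then $\|b\|=1/2$, and $z\mapsto\pi(z)b$ is injective.

We treat elements of $W$ as column vectors and take $V=(\mathcal S^2)^{2d}\times\mathcal S(W\oplus\mathbb R)$. Writing $X_W$ for the upper left block of $X$, define
$$\mathcal M(z,X)=\big(2z-\pi^T(X_W),\ X-(\pi(z)\oplus0)+JX-XJ\big),\qquad J=\begin{pmatrix}0&-b\\b^T&0\end{pmatrix}.$$
The quadratic form of $\mathcal M$ is $\|X-(\pi(z)\oplus0)\|^2$, so $\mathcal M$ is monotone. Orthogonal elements $(z,X),(z',X')$ of $K$ satisfy $XX'=0$, and hence
$$\langle\mathcal M(z,X),(z',X')\rangle=-\langle X_W,\pi(z')\rangle-\langle\pi(z),X'_W\rangle\le0.$$
If $\mathcal M(z,X)=0$, then $X=\pi(z)\oplus0$ and $JX=XJ$. This gives $\pi(z)b=0$, so $z=0$ and $X=0$. Thus $\mathcal M$ is an invertible monotone Z-transformation.

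*Step 2: the solution.* Let $L\subset(\mathcal S^2)^d$ consist of the tuples $G$ with
$$G_j=\begin{pmatrix}g_j&g_{j-1}\\g_{j-1}&0\end{pmatrix},\qquad g_0=0,\quad g_1,\dots,g_d\in\mathbb R.$$
Let $Q$ be the orthogonal projection of $W$ onto $\{\pi(G,-G)b:G\in L\}$, and let $P=I-Q$. Cancellation between the two halves of $W$ gives
$$Pb=b,\qquad Q\,\pi(G,-G)\,Q=0\quad(G\in L). \tag{3.14}$$
Let $\mathbf 1$ be the unit of $(\mathcal S^2)^d$, and set
$$x^*=\big((0,\mathbf 1),\,P\oplus0\big),\qquad y^*=\big((0,0),\,0\oplus1\big),\qquad q=y^*-\mathcal Mx^*.$$
By Remark 3.8(ii), $\mathrm{SOL}=\{x^*\}$.

Suppose that the assertion fails for some $k$. Then $t:=\varepsilon+\|\Delta\|=o(\varepsilon^{\theta_d})$ along a sequence with $\varepsilon\to0$. In particular, $t^2=o(\varepsilon)$. All estimates below refer to this sequence, and $\gtrsim$ omits a positive constant.

*Step 3: the large block.* Write
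$$\Delta=\left(z,\begin{pmatrix}D&p\\p^T&\xi\end{pmatrix}\right),\qquad y=\left((T,T'),\begin{pmatrix}Y&v\\v^T&\eta\end{pmatrix}\right).$$
Eventually $T'=0$, since the corresponding blocks of $x_\mu$ are positive definite. By (3.3), $T$, $Y$ and $\eta-1$ are $O(\varepsilon)$. The equation $y-y^*=\mathcal M\Delta$ gives $v=O(t)$ and
$$Y=D-\pi(z)-bp^T-pb^T,\qquad v=p+Db-\xi b,\qquad\eta=1+\xi+2b^Tp, \tag{3.15}$$
$$\langle(T,0),g\rangle=-\langle Y,\pi(g)\rangle-2\langle p,\pi(g)b\rangle\qquad\big(g\in(\mathcal S^2)^{2d}\big). \tag{3.16}$$
By (3.4), $2\|p\|^2+\xi^2\le\varepsilon(|\xi|+\|p\|)$. Hence $\|p\|\le\varepsilon$.

Let $\mathbf U,\mathbf Y$ be the large blocks of $u,y$, and let $e_0=(0,1)\in W\oplus\mathbb R$. We have $|\lambda^k-1|\le C|\lambda-1|$ for bounded $\lambda\ge0$, and $(\mathbf Y-I)e_0=O(t)$. Therefore $\mathbf Y^ke_0=e_0+O(t)$.

The corner entry of $\mathbf U$ is $\langle u,y^*\rangle=O(\varepsilon^2)$. So (2.7) shows that $\xi=-\varepsilon+O(\varepsilon t)$. It also shows that the first block row of $\mathbf U$ is $(P+\tilde D,\ \tilde p)$, with $\tilde D=D+O(\varepsilon)=O(t)$ and $\tilde p=p+O(\varepsilon t)$. From $\mathbf U\mathbf Y=0$,
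$$(P+\tilde D)Y+\tilde pv^T=0,\qquad(P+\tilde D)v+\eta\tilde p=0. \tag{3.17}$$
The first equation gives $PY=O(\varepsilon t)$. Together with the second, this yields
$$Y=QYQ+O(\varepsilon t),\qquad Yb=O(\varepsilon t),\qquad Pv=-p+o(\varepsilon). \tag{3.18}$$

Put $\sigma=b^Tp-\xi$. Then $\sigma=O(\varepsilon)$ and $\sigma\ge\varepsilon/2+o(\varepsilon)$. Eliminating $D$ from (3.15) gives
$$v=\tfrac54p+\pi(z)b+\sigma b+o(\varepsilon).$$
Write $Qv=\pi(G,-G)b$ with $G\in L$, and set $R=z+\sigma(\mathbf 1,\mathbf 1)-(G,-G)$. By (3.18),
$$\pi(R)b=-\tfrac94p+o(\varepsilon). \tag{3.19}$$
Thus $R=O(\varepsilon)$ and $z=(G,-G)+O(\varepsilon)$. By (3.14) and (3.15), $Q\tilde DQ=O(\varepsilon)$. Applying $Q$ to the second equation in (3.17), we get
$$\eta Q\tilde p=-Q\tilde DQv-Q\tilde DPv=O(\varepsilon t).$$
So $Qp=O(\varepsilon t)$. Now take $g=(F,-F)$ in (3.16), and use (3.14) and (3.18):
$$\langle T,F\rangle=O(\varepsilon t)\quad\text{for each fixed }F\in L. \tag{3.20}$$

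*Step 4: the small blocks.* For $j\le d$, write the $j$th blocks of $u$ and $y$ as
$$U_j=\begin{pmatrix}a_j&s_j\\s_j&l_j\end{pmatrix},\qquad T_j=\begin{pmatrix}\alpha_j&-\beta_j\\-\beta_j&\gamma_j\end{pmatrix}.$$
We have $U_j=z_j+\varepsilon T_j^k=z_j+o(\varepsilon)=G_j+O(\varepsilon)$. This relation, (3.20) and $U_jT_j=0$ give, respectively,
$$l_j=O(\varepsilon),\qquad s_{j+1}=a_j+O(\varepsilon), \tag{3.21}$$
$$\alpha_d=O(\varepsilon t),\qquad\alpha_j=2\beta_{j+1}+O(\varepsilon t), \tag{3.22}$$
$$a_j\alpha_j=s_j\beta_j,\qquad a_j\beta_j=s_j\gamma_j, \tag{3.23}$$
where $j<d$ whenever the index $j+1$ occurs. Since $\beta_j^2\le\alpha_j\gamma_j$ and $\gamma_j=O(\varepsilon)$, downward induction in (3.22) shows that all $\alpha_j$ and $\beta_j$ are $o(\varepsilon)$.

We claim that
$$|s_1|\gtrsim\varepsilon,\qquad\gamma_1\gtrsim\varepsilon. \tag{3.24}$$
Write the first block of $R$ as $R_1=\begin{pmatrix}r&s\\s&r'\end{pmatrix}$. Then $s=s_1+o(\varepsilon)$ and $r'=l_1+\sigma+o(\varepsilon)\ge\varepsilon/2+o(\varepsilon)$. As $\|R_1B\|^2\ge s^2/(16d)$, (3.19) gives $|s|\le9\sqrt d\,\varepsilon+o(\varepsilon)$.

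Let $g$ have first block $F\in\mathcal S^2$ and all other blocks zero. By (3.16) and (3.19),
$$\langle T_1,F\rangle+\langle Y,\pi(g)\rangle=\frac1{18d}\operatorname{tr}(FR_1\Lambda)+o(\varepsilon).$$
Let $E_{ij}$ be the matrix units. For $F=E_{11}$ the left side is nonnegative. If $F_{11}=0$, then $Q\pi(g)Q=0$, because the first block of every element of $L$ is a multiple of $E_{11}$. In that case $\langle Y,\pi(g)\rangle=o(\varepsilon)$ by (3.18). The choices $F=E_{11}$, $E_{12}+E_{21}$ and $E_{22}$ therefore give
$$r+\delta s\ge o(\varepsilon),\qquad\delta(r+r')+2s=o(\varepsilon),\qquad18d\,\gamma_1=r'+\delta s+o(\varepsilon).$$
The first two imply $(2-\delta^2)s\le-\delta\varepsilon/2+o(\varepsilon)$. The third implies $18d\,\gamma_1\ge\varepsilon/4+o(\varepsilon)$. This proves (3.24).

*Step 5: growth along the chain.* By (3.23) and (3.24), $a_1|\beta_1|\gtrsim\varepsilon^2$, so $a_1/\varepsilon\to\infty$. Using (3.21) and $s_{j+1}^2\le a_{j+1}l_{j+1}$, we obtain inductively, for $j<d$,
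$$s_{j+1}/a_j\to1,\qquad a_{j+1}/\varepsilon\gtrsim(a_j/\varepsilon)^2\to\infty.$$
All $a_j$ are $O(t)$. So (3.22) and (3.23) give $a_d\alpha_d=O(\varepsilon t^2)$ and
$$a_j\alpha_j=2\frac{a_j}{s_{j+1}}\,a_{j+1}\alpha_{j+1}+O(\varepsilon t^2)\qquad(j<d).$$
Hence $a_1\alpha_1=O(\varepsilon t^2)$. On the other hand, $a_1^2\alpha_1=s_1^2\gamma_1\gtrsim\varepsilon^3$. It follows that $a_1/\varepsilon\gtrsim\varepsilon/t^2$, and so
$$t/\varepsilon\gtrsim a_d/\varepsilon\gtrsim(\varepsilon/t^2)^{2^{d-1}}.$$
This means $t\gtrsim\varepsilon^{\theta_d}$, a contradiction. $\square$

**Remark 3.10.** The same behaviour occurs on the simple algebra $\mathcal S^{12d+1}$. Embed $V$ as block diagonal matrices, and let $\mathcal E$ be the orthogonal projection onto $V$. Put $\hat J=0\oplus J$ and $\Phi(z,X)=(\pi^T(X_W),\,X+(\pi(z)\oplus0))$. Both $\Phi$ and $\mathcal E$ preserve positive semidefiniteness, so
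$$X\mapsto2X-\Phi\mathcal EX+\hat JX-X\hat J$$
is a Z-transformation. It equals $\mathcal M$ on $V$, and it acts on $V^\perp$ as $2I$ plus a skew map. It is therefore monotone and invertible. With the same $q$, the points $x^*$ and $x_\mu$ still solve (2.5) and (2.6).

Finally, the Z-property cannot be omitted from Theorem 3.6 or Theorem 3.7(c). The following example is again adapted from [12].

**Example 3.11.** Let $V=\mathbb R\times(\mathcal S^2)^d$. Let $L'$ consist of the tuples with blocks $\begin{pmatrix}g_{j-1}&g_j\\g_j&0\end{pmatrix}$, where $g_0=0$, and let $\Pi$ be the orthogonal projection onto $(L')^\perp$. Define $F$ by $\langle F,X\rangle=(X_d)_{12}$, and put
$$X^*=(E_{22},\dots,E_{22}),\qquad\mathcal M(\tau,X)=(-\langle F,X\rangle,\ \Pi X+\tau F),\qquad q=(1,-\Pi X^*).$$
Then $\mathcal M$ is monotone and $x^*=(0,X^*)$ solves (2.5). By monotonicity, any solution has $X-X^*\in L'$. Positive semidefiniteness gives $g_j^2\le g_{j-1}$, so $X=X^*$ and then $\tau=0$.

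By Theorem 3.3 and (2.7), solutions $x_\mu=(\tau,X)$ exist and converge to $x^*$, with $\tau=-\varepsilon(1+o(1))$. The tuple $Y=\Pi(X-X^*)+\tau F$ satisfies $Y\succeq0$ and $\langle Y,X\rangle\le0$. For every $Z\succeq0$, therefore,
$$0\le\langle Y,Z-X\rangle\le\tfrac14\|\Pi(Z-X^*)\|^2-|\tau|\langle F,Z-X\rangle.$$
Take $s=|\tau|^{1/(2^{d+1}-1)}$, $s_j=s^{2^{d-j}}$ and $Z_j=\begin{pmatrix}s_j^2&s_j\\s_j&1\end{pmatrix}$. Then $\|\Pi(Z-X^*)\|\le s^{2^d}$, and we get $\langle F,X\rangle\ge3s/4$. Hence $\|x_\mu-x^*\|\gtrsim\mu^{-k/(2^{d+1}-1)}$.

## 4 Conclusion

We have replaced strong monotonicity in the convergence theorem of [15] by monotonicity with a nonempty bounded solution set, and removed the restriction to simple algebras. For Z-transformations, the rate $\mu^{-k}$ persists in the seminorm defined by $\mathcal M$. It also persists for the distance to the solution set on all products of second-order cones and half-lines. Over all symmetric cones, the best exponent for this distance is exactly $k/2$. We have not determined the best exponent for each fixed cone with a simple factor of rank at least three.
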